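# Do the Least, Get the Most: Lossless Subsampling for Streaming Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Karbasi and Kazemi showed that a streaming algorithm for submodular maximization can dismiss most of its input unread and keep its approximation ratio. We ask how far this can go. An algorithm that reads each element with probability $q$ cannot guarantee more than a $q$ fraction of the optimum. We show that, for monotone objectives under a matroid or a cardinality constraint, this is the only cost of subsampling. The best one-pass semi-streaming guarantee is $\min\{q,0.3178\ldots\}$ for a matroid and $\min\{q,1/2\}$ for a cardinality constraint. In particular, the optimal guarantee for a matroid is attainable while reading less than a third of the stream. The same two curves hold for non-monotone objectives if the stored elements may be searched exhaustively, whereas polynomially many queries fall strictly below them. We also show that the original algorithm for $p$-matchoids keeps its guarantee of $1/(4p)$ when it reads only a $1/(4p)$ fraction of the stream, which is the least possible.

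## 1 Introduction

Many data summarization tasks amount to maximizing a submodular function over a stream that is too long to store. Often even looking at an element is expensive. A video frame, for example, must be decoded and turned into features before the objective can be evaluated on it. It is therefore natural to ask how much of a stream has to be read at all.

For algorithms that read everything, the basic problems are now settled. Say that an algorithm has *guarantee* $\beta$ if its expected value is always at least $\beta$ times the optimum. For a monotone objective and a cardinality constraint, Badanidiyuru et al. [4] obtained $1/2-\varepsilon$, which is optimal [15]. For a matroid, the guarantee $1/4$ of Chakrabarti and Kale [7] was raised by Feldman et al. [14] to $\rho-\varepsilon$, where $\rho=0.3178\ldots$. Hajiaghayi, Mittal and Monemizadeh [16] recently proved that $\rho$ is optimal. Both constants extend to non-monotone objectives if exponentially many queries are allowed [2, 16].

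Feldman, Karbasi and Kazemi [13] introduced a streaming algorithm that does not read everything. Their Sample-Streaming algorithm reads each element with some probability $q$, which we call its *rate*. For a $p$-matchoid, it matches the guarantee $1/(4p)$ of [7, 8] at rate $1/(2p+1)$. For a matroid this is $1/4$ at rate $1/3$. Applying the optimal guarantee of [14] to a sample of the same rate gives only $\rho/3\approx0.106$. Can an optimal guarantee survive subsampling, and what is the best guarantee at a given rate?

The guarantee can never exceed the rate, and we call an algorithm *lossless* when the two are equal up to $\varepsilon$. We give algorithms that are lossless all the way up to the optimal streaming guarantees. This determines the whole trade-off for matroid and cardinality constraints (see Table 1).

**Table 1.** One-pass algorithms, with $\varepsilon$ terms omitted. A star marks the use of exponentially many queries after the pass.

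| Constraint | Objective | Rate | Guarantee | Reference |
|---|---|---|---|---|
| Matroid | Monotone; non-monotone\* | $1$ | $\rho$ | [14]; [16] |
| Cardinality | Monotone; non-monotone\* | $1$ | $1/2$ | [4]; [2] |
| $p$-matchoid | Monotone | $1/(2p+1)$ | $1/(4p)$ | [13] |
| Matroid | Monotone; non-monotone\* | any $q$ | $\min\{q,\rho\}$, optimal | This paper |
| Cardinality | Monotone; non-monotone\* | any $q$ | $\min\{q,1/2\}$, optimal | This paper |
| $p$-matchoid | Monotone | any $q\le 1/(4p)$ | $q$, optimal | This paper |

The stars cannot be removed. We show that for non-monotone objectives no algorithm with polynomially many queries is lossless at any rate $q<2/3$. Note that the rate counts elements read and not queries. Our matroid algorithm makes polynomially many queries for each element it reads.

### 1.1 Additional Related Work

Feldman, Harshaw and Karbasi [12] showed that the offline greedy algorithm keeps its guarantee $1/(p+1)$ for $p$-extendible systems at rate $1/(p+1)$. This is a lossless result outside the streaming setting; see also [17]. Lower bounds on the number of value queries appear in [19].

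Using a small sample to filter the remaining elements goes back, in this area, to Kumar et al. [18]. Buchbinder et al. [5] and Aggarwal [1] use such filters for random-order streams, and related buffers appear in deletion-robust maximization [10]. All these filters read every element.

### 1.2 Our Technique

The main difficulty is that the state of an algorithm depends on which optimal elements it happened to read. We remove this dependence by letting only a tiny part of the sample change the state. The other sampled elements are merely tested, and those that would have been accepted wait in a buffer. Given the state, the optimal elements that fail the test have small marginal values, whether we read them or not. The others are in the buffer independently with probability about $q$.

After the pass we add buffered elements greedily. As in [12, 13], the analysis reveals the coin of an optimal element only when it is about to be chosen. To be lossless, the gain from the buffer must *add* to the value collected during the pass.

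For a matroid we run the level structure of [14] during the pass, and we show that a buffered element can pay both for the mass it displaces and for the optimal elements we missed. For a cardinality constraint we need a solution that leaves enough room for the buffered optimal elements and also pays for the rejected ones. We obtain it from a varying threshold, chosen by a balancing argument.

## 2 Preliminaries

Let $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, with $|\mathcal N|=n$. We write $S+u$ for $S\cup\{u\}$, $f(T\mid S)$ for $f(S\cup T)-f(S)$, and $a(T)$ for $\sum_{u\in T}a_u$.

The multilinear extension $F(x)$ is the expected value of a set containing each $u$ independently with probability $x_u$. When $x$ vanishes on $T$, let $F(T\mid x)=F(x+\mathbf 1_T)-F(x)$. By submodularity, this is non-increasing in $x$.

The feasible sets form a family $\mathcal I$, and $k$ is the largest size of a feasible set. In a *$p$-matchoid* there are matroids $(\mathcal N_\ell,\mathcal I_\ell)$, each element lies in at most $p$ of them, and $S\in\mathcal I$ exactly when $S\cap\mathcal N_\ell\in\mathcal I_\ell$ for all $\ell$. We assume that $k$ is known and that all singletons are feasible, since other elements can be discarded. Throughout, $O$ is an optimal solution and $\mathrm{OPT}=f(O)>0$.

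The elements arrive in an adversarial order that is fixed in advance. In an algorithm of *rate* $q$, each element is *dismissed* independently with probability $1-q$. A dismissed element appears in no query and not in the output.

We use two known facts.

- **Sampling** [6, Lemma 2.2]. If $g$ is non-negative and submodular, and a random set $B$ contains each element with probability at most $\beta$, then $\mathbb E[g(B)]\ge(1-\beta)g(\varnothing)$.
- **Swap rounding** [9]. Given $y$ as a convex combination of independent sets of a matroid, one can efficiently draw an independent subset $S$ of its support with $\mathbb E[f(S)]\ge F(y)$. (Pad the sets to bases with dummy elements.)

Let $\alpha\approx1.1462$ be the positive root of $e^\alpha=\alpha+2$. Put $r=\alpha+2$ and $\rho=1/r$. Our results are the following.

**Theorem 1.** *Let $q\in(0,1]$, $\varepsilon\in(0,1/2)$ and $\bar q=\min\{q,\rho\}$. For a matroid constraint there is a one-pass algorithm of rate $q$ that stores $O(k\varepsilon^{-3}\log^2(k/\varepsilon))$ elements and numbers and has guarantee*

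- *(a) $\bar q-\varepsilon$ for monotone $f$, in polynomial time;*
- *(b) $\bar q-\varepsilon$ for general $f$, with an exhaustive search over the stored elements;*
- *(c) $\bar q(1-\bar q)-\varepsilon$ for general $f$, in polynomial time.*

**Theorem 2.** *For a cardinality constraint, (a)–(c) hold with $\bar q=\min\{q,1/2\}$. The memory is $2^{O(\varepsilon^{-4}\log(1/\varepsilon))}k\log(k+1)$, and the time in (a) and (c) is polynomial for fixed $\varepsilon$.*

**Theorem 3.** *For a $p$-matchoid and any rate $q\le1/(4p)$, the Sample-Streaming algorithm of [13] with parameter $c=1$ has guarantee $q$ for monotone $f$ and $q(1-q)$ for general $f$.*

At $q=1/(4p)$, the last guarantee is an approximation ratio of $4p+1+1/(4p-1)$. This improves on the ratio $2p+2\sqrt{p(p+1)}+1$ proved in [13], and at a lower rate.

**Theorem 4.** *The following hold for a cardinality constraint, even with unlimited memory.*

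- *(a) No algorithm of rate $q$ has guarantee above $q$, even for monotone linear $f$.*
- *(b) For $q<2/3$ and general $f$, no algorithm of rate $q$ with $2^{o(n)}$ value queries has guarantee above $4q(1-q)/(2-q)^2$, which is less than $q$.*

Two known bounds complete the picture. For every fixed $\varepsilon>0$, no one-pass algorithm with $k\operatorname{polylog}(n)$ bits has guarantee $\rho+\varepsilon$ for coverage functions under partition matroids [16, Theorem 1.1]. For monotone functions under a cardinality constraint, guarantee $1/2+\varepsilon$ requires memory $\Omega(\varepsilon n/k^3)$ for large $k$ [15]. Together with Theorem 4(a), these show that parts (a) and (b) of Theorems 1 and 2 are optimal for every $q$.

## 3 Algorithms

In this section we prove Theorems 1 and 2. By dismissing more elements we may assume $q=\bar q$. We also assume that $1/\varepsilon\ge10$ is an integer, and we allow a loss of $O(\varepsilon)$, which rescaling removes. The following observation is used three times.

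**Observation 5.** *Suppose each element of a set has an independent coin with success probability $s$. A process reveals some coins one at a time, and assigns a number $\delta_o$ to $o$ just before revealing its coin. Let $T$ and $X$ be the sets of revealed successes and failures. Then $\mathbb E[\delta(X)]=(1/s-1)\,\mathbb E[\delta(T)]$.*

*Proof.* Given the history before the coin of $o$ is revealed, $o$ contributes $s\delta_o$ to $\delta(T)$ and $(1-s)\delta_o$ to $\delta(X)$ in expectation. ∎

Both algorithms get a number $V$ with $\mathrm{OPT}\le V<2\,\mathrm{OPT}$, and set $\lambda=\varepsilon V/k$. Each consists of a *core*, which runs during the pass, and a *completion*. An element is a *candidate* if the core would accept it, were it fed to the core on arrival. Each core accepts at most some number $K$ of elements, and never accepts an element with $f(\{u\})<\lambda$.

> **Algorithm 1: Common outline**
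> 1. Let $H\gets\varnothing$.
> 2. For each arriving element $u$ that is not dismissed:
>    - With probability $\varepsilon$, call $u$ *active* and feed it to the core.
>    - Otherwise call $u$ *passive*, and add it to $H$ if it is a candidate.
> 3. Run the completion on $H$ and return its output.

**Reduction 6.** *At a loss of $\varepsilon$ in the guarantee, Algorithm 1 can be run without knowing $V$ while storing $O(K\varepsilon^{-2}\log(k/\varepsilon))$ elements.*

*Proof.* A candidate is at most $1/\varepsilon$ times as likely to be passive as active, and at most $K$ candidates are active. Hence $\mathbb E|H|\le K/\varepsilon$. We abort if $|H|$ exceeds $K/\varepsilon^2$, which has probability at most $\varepsilon$.

Let $M$ be the largest value $f(\{u\})$ read so far, including the current element. Keep one copy of the algorithm for each power of two $V\in[M,kM/\varepsilon]$, and return the best of their outputs and $\varnothing$. A copy with $V>kM/\varepsilon$ would have seen no candidate yet, so starting it late changes nothing. The copy with the correct $V$ is never dropped, since $M\le\mathrm{OPT}$. ∎

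Let $Z$ be the set of active elements and $O'=O\setminus Z$. Let $C$ be the set of non-active candidates, *including the dismissed ones*. Once $Z$ and the internal randomness of the core are fixed, so are the core's execution and the set $C$. Each non-active element is then passive independently with probability
$$s=\frac{(1-\varepsilon)q}{1-\varepsilon q}\in[(1-\varepsilon)q,\;q].$$

**Proposition 7.** *For each of the two constraints there are a core and a completion with the following property. Let $P$ be either $\mathcal N$ or $O$, and let $S_{\rm out}$ be the output of the completion when it is run on $H\cap P$. Then there is a random set $B\subseteq Z\cup(H\cap P)$ such that*
$$\mathbb E[f(S_{\rm out})]\ge s\cdot\mathbb E[f(B\cup O')]-O(\varepsilon)\cdot\mathrm{OPT}.$$
*For a matroid, $K=O(k\varepsilon^{-1}\log(k/\varepsilon))$. For a cardinality constraint, $K=2^{O(\varepsilon^{-4}\log(1/\varepsilon))}k$. The core uses $O(K)$ memory, and the running time is polynomial in $n$, $K$ and $1/\varepsilon$.*

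We prove the proposition in Sections 3.1 and 3.2, after deriving the theorems from it.

*Proof of Theorems 1 and 2.* Order $O$ arbitrarily, and let $O_{<o}$ be the part preceding $o$. By optimality, $f(o\mid O_{<o})\ge f(o\mid O\setminus\{o\})\ge0$. Adding the missing elements of $O$ in order gives
$$f(B\cup O)-f(B\cup O')\le\sum_{o\in O\cap Z}f(o\mid O_{<o}).$$
The right side has expectation at most $\varepsilon\,\mathrm{OPT}$. It remains to bound $\mathbb E[f(B\cup O)]$.

For (a), take $P=\mathcal N$ and use monotonicity. For (c), take $P=\mathcal N$. Each element lies in $B$ with probability at most $q$, so the sampling fact for $g(S)=f(S\cup O)$ gives $(1-q)\mathrm{OPT}$. For (b), take $P=O$. Now $B\setminus O\subseteq Z$, so the same fact gives $(1-\varepsilon)\mathrm{OPT}$. The algorithm cannot run this completion, but $S_{\rm out}$ is a feasible set of stored elements, so exhaustive search does at least as well. ∎

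### 3.1 Proof of Proposition 7 for a Matroid

Here $s\le1/r$. Let $L=1/\varepsilon$, $\gamma=1+\alpha/L$, and $\lambda_i=\lambda\gamma^i$ for $i\ge0$.

An *estimate* of $F(u\mid y)$ is a number in $[F(u\mid y)-\varepsilon\lambda,\;F(u\mid y)]$. We compute it by averaging sampled marginals and subtracting $\varepsilon\lambda/2$. These marginals lie in $[-(K+k)V,V]$, so polynomially many samples suffice by Hoeffding's inequality. We allow failure probability $\varepsilon/(4t^2)$ at stream position $t$, and $\varepsilon/2$ in total for the $O(Kk/\varepsilon^3)$ estimates of the completion. In the analysis we replace failed estimates by exact values, which changes the guarantee by at most $\varepsilon$. The random bits for each element and each round are regarded as drawn in advance, independently of everything else.

The core is the level structure of [14].

> **Algorithm 2: Core for a matroid**
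> 1. Let $x\gets0$, and $I_i\gets\varnothing$ for all $i\ge0$.
> 2. When $u$ arrives, let $w_u$ be an estimate of $F(u\mid x)$, and let $J_u=\{i:\lambda_i\le w_u,\ I_i+u\in\mathcal I\}$. The element $u$ is a candidate if $J_u\neq\varnothing$.
> 3. If $u$ is active, then for each $i\in J_u$ add $u$ to $I_i$ and increase $x_u$ by $\lambda_i/(Lw_u)$.

Only levels with $\lambda_i\le V$ are used, which gives the bound on $K$. A geometric sum gives $x_u\le\gamma/\alpha=1/\alpha+\varepsilon<1$. The set $I_i$ is a maximal independent subset of the active elements seen so far with $w_u\ge\lambda_i$. Hence $\operatorname{span}(I_{i+1})\subseteq\operatorname{span}(I_i)$ at all times.

From now on $x$ and $I_i$ have their final values. For $t\ge0$, let $I(t)=I_i$ when $\lambda_i\le t+\lambda<\lambda_{i+1}$. For independent $T$, define
$$\Theta(T)=\int_0^\infty\big(\operatorname{rank}(I(t)\cup T)-|T|\big)\,dt .$$
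If $u\notin T$ and $T+u\in\mathcal I$, the values $t$ with $u\in\operatorname{span}(I(t)\cup T)$ form an interval $[0,\theta(u\mid T))$. The number $\theta(u\mid T)$ is non-decreasing in $T$, and
$$\Theta(T+u)=\Theta(T)-\theta(u\mid T).\tag{1}$$

Since $\lambda_{i+1}-\lambda_i=\alpha\lambda_i/L$, we have $\sum_ux_uw_u=\frac1L\sum_i\lambda_i|I_i|=\Theta(\varnothing)/\alpha$. An accepted element has $w_u\ge\lambda$, so its true marginal on arrival is at most $(1+\varepsilon)w_u$. By multilinearity,
$$F(x)\le f(\varnothing)+(1+\varepsilon)\,\Theta(\varnothing)/\alpha.\tag{2}$$

The next lemma makes room for a set of passive elements.

**Lemma 8.** *Given an independent set $T$ of passive elements, one can efficiently draw an independent set of stored elements with expected value at least*
$$f(\varnothing)+(1-\varepsilon)\frac{\alpha+1}{r\alpha}\,\Theta(T)+F(T\mid x).$$

*Proof.* Let $n_i=\operatorname{rank}(I_i\cup T)-|T|$. For each residue $\sigma$ modulo $L$, start with $D_\sigma=T$ and visit the levels $i\equiv\sigma$ in decreasing order. At level $i$, extend $D_\sigma$ by elements of $I_i$ to a base of $\operatorname{span}(I_i\cup T)$. The spans are nested, so this adds $n_i-n_{i+L}$ elements. Give each element $u$ added at level $i$ the mass $\lambda_i/(Lw_u)\le1/L$, and let $z$ be the vector of total masses.

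Then $z\le x$ and $z+\mathbf 1_T\le\frac1L\sum_\sigma\mathbf 1_{D_\sigma}$. In particular, $z+\mathbf 1_T$ is an explicit convex combination of subsets of the sets $D_\sigma$. Raising the coordinates of $z$ in arrival order gives
$$F(z)-f(\varnothing)\ge\sum_uz_uw_u=\frac1L\sum_i\lambda_i(n_i-n_{i+L})\ge(1-\gamma^{-L})\frac{\Theta(T)}\alpha .$$
Moreover, $\gamma^{-L}\le e^{-\alpha+\alpha^2/(2L)}\le(1+\varepsilon)/r$, so $1-\gamma^{-L}\ge(1-\varepsilon)(\alpha+1)/r$. Finally, $F(T\mid z)\ge F(T\mid x)$. Apply swap rounding to $z+\mathbf 1_T$. ∎

> **Algorithm 3: Completion for a matroid**
> 1. Let $T\gets\varnothing$.
> 2. For $\tau=V,V-\lambda,\dots,\lambda$, scan the given elements outside $T$ in arrival order. Add $u$ to $T$ if it passes the following test: (i) $T+u\in\mathcal I$, (ii) $\theta(u\mid T)\le\tau$, and (iii) an estimate of $F(u\mid x+\mathbf 1_T)$ is at least $\tau$.
> 3. Return the set given by Lemma 8.

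Fix $Z$, the bits of all estimates, and the status of every element outside $O'$. For the analysis, include all of $O'\cap C$ in the scans. When such an element first passes the test, reveal whether it is passive. If it is, add it to $T$. Otherwise put it in a set $X$ and do not scan it again. This produces the same set $T$ as the real execution.

For $u\in T\cup X$, let $\tau_u$ and $\theta_u$ be the values of $\tau$ and $\theta(u\mid T)$ when $u$ passed the test. Let $\delta_u=\tau_u-\theta_u\ge0$. At that moment the true marginal of $u$ lies in $[\tau_u,\tau_u+2\lambda]$. In the first round the upper bound holds because all marginals are at most $V$. In a later round it holds because $u$ satisfied (i) and (ii) in the preceding round, and so failed (iii).

Below, $T$ is the final set. Define a decreasing family of flats and a *price* for each element:
$$W(t)=\operatorname{span}\big(I(t)\cup\{u\in T:\tau_u>t\}\big),\qquad\pi_o=\int_0^\infty\mathbf 1[o\in W(t)]\,dt.$$

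**Lemma 9.** *The prices satisfy $\pi(O'\setminus T)\le\Theta(T)+\tau(T)-\tau(T\cap O')$. Moreover, every $o\in O'\setminus T$ obeys*
$$F(o\mid x+\mathbf 1_T)\le\pi_o+2\lambda+\mathbf 1[o\in X]\,\delta_o .$$

*Proof.* Fix $t$, and add the elements of $T$ with $\tau_u>t$ to $I(t)$ in their order of selection. They form a prefix of $T$, so $u$ raises the rank exactly when $\theta_u\le t<\tau_u$. Since $O'$ is independent, (1) gives
$$\pi(O')\le\int_0^\infty\operatorname{rank}W(t)\,dt=\Theta(\varnothing)+\tau(T)-\theta(T)=\Theta(T)+\tau(T).$$
Each $o\in T$ has $\pi_o\ge\tau_o$, which proves the first claim. For the second there are three cases.

- Suppose $o\notin C$. Let $j$ be the lowest level whose set did not span $o$ on its arrival. Then $w_o<\lambda_j$ and $\pi_o\ge\lambda_j-\lambda$. The marginal is at most $w_o+\varepsilon\lambda\le\pi_o+2\lambda$.
- Suppose $o\in X$. Every $u$ selected before $o$ passed the test has $\tau_u\ge\tau_o\ge\theta_o$. Hence $o\in W(t)$ for $t<\theta_o$, and the marginal is at most $\tau_o+2\lambda\le\pi_o+\delta_o+2\lambda$.
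- Suppose $o\in C$ never passed the test. We may assume $\pi_o<V$. Consider the round with $\pi_o<\tau\le\pi_o+\lambda$, and take $t\in(\pi_o,\tau)$. The flat $W(t)$ contains $I(t)$ and everything selected up to this round, but it does not contain $o$. Thus $o$ satisfied (i) and (ii), and so failed (iii). Its marginal is below $\tau+\varepsilon\lambda\le\pi_o+2\lambda$. ∎

We can now finish the proof. Let
$$Y=f(\varnothing)+\frac{\alpha+1}{r\alpha}\Theta(T)+\tau(T).$$
Since $F(T\mid x)\ge\tau(T)$, Lemma 8 gives $\mathbb E[f(S_{\rm out})]\ge(1-\varepsilon)\mathbb E[Y]$. In the other direction, $F(T\mid x)\le\tau(T)+2k\lambda$. By submodularity, (1), (2) and Lemma 9,
$$\begin{aligned}
F(x+\mathbf 1_{T\cup O'})&\le f(\varnothing)+(1+\varepsilon)\frac{\Theta(T)+\theta(T)}\alpha+\Theta(T)+2\tau(T)-\tau(T\cap O')+\delta(X)+4\varepsilon V\\
&\le(r+2\varepsilon)Y-\Big(\alpha\,\tau(T)-\frac{\theta(T)}\alpha\Big)-\tau(T\cap O')+\delta(X)+4\varepsilon V\\
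&\le(r+2\varepsilon)Y-(r-1)\,\delta(T\cap O')+\delta(X)+4\varepsilon V\\
&\le(1/s+2\varepsilon)Y-(1/s-1)\,\delta(T\cap O')+\delta(X)+4\varepsilon V .
\end{aligned}$$
The second line uses $r=\alpha+2$ and $(\Theta(T)+\theta(T))/\alpha\le2Y$. The third uses $\alpha>1$, which gives $\alpha\tau_u-\theta_u/\alpha\ge\alpha\delta_u\ge0$, together with $\tau_u\ge\delta_u$. The fourth uses $r\le1/s$ and $Y\ge\delta(T\cap O')$.

By Observation 5, the two $\delta$ terms cancel in expectation. Let $B$ be the union of $T$ and a set drawn independently according to $x$. Then
$$s\,\mathbb E[f(B\cup O')]\le(1+2\varepsilon)\mathbb E[Y]+4\varepsilon V\le\mathbb E[f(S_{\rm out})]+O(\varepsilon)\,\mathrm{OPT},$$
where we used $f(S_{\rm out})\le\mathrm{OPT}$. This proves the proposition for a matroid. ∎

### 3.2 Proof of Proposition 7 for a Cardinality Constraint

Here $s\le1/2$. Let $h=\varepsilon^{-2}$, $b=\max\{1,\lfloor\varepsilon^4k\rfloor\}$ and $\Delta=\varepsilon^5V$. Note that $k/b\le2\varepsilon^{-4}$. A *step* is a pair $(i,g)$ with $i\in\{1,\dots,h\}$ and $g\in\{\Delta,2\Delta,\dots,V,\infty\}$. A *plan* is a sequence of at most $5k/b$ steps.

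> **Algorithm 4: Core and completion for a cardinality constraint**
> 1. For every plan, in parallel, start from $S=\varnothing$ and execute its steps one after another along the stream. During step $(i,g)$, accept an arriving active element $u$ into $S$ if $f(u\mid S)\ge i\lambda$. The step ends once it has accepted $b$ elements or increased $f(S)$ by at least $g$. An element is a candidate if some plan would accept it.
> 2. (Completion.) Let $k'=\lfloor(1+3\varepsilon)k\rfloor$. For each plan with $|S|\le k'$, repeatedly add the given element of largest marginal value, breaking ties by arrival order. Stop when the size is $k'$ or no marginal is positive.
> 3. Take the best resulting set. If it has more than $k$ elements, return a uniformly random $k$-subset of it. Otherwise return the set itself.

There are $2^{O(\varepsilon^{-4}\log(1/\varepsilon))}$ plans, and each accepts at most $5k$ elements. This gives the bound on $K$.

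Fix $Z$, and split $O'$ into $O_c=O'\cap C$ and $O_r=O'\setminus C$. The next lemma finds a plan that replaces $O_r$ in both size and value.

**Lemma 10.** *There are a plan with final set $S$ and a set $E\subseteq Z$ such that $|S|\le|O_r|+3\varepsilon k$ and, for every $U\subseteq C$,*
$$f(S\cup E\cup U\cup O_r)\le f(S\cup U)+f(S)+4\varepsilon V.$$

*Proof.* We build the plan and the set $E$ in moves, and we *settle* the elements of $O_r$ as we go. Every step we append ends within the stream, and every unsettled element arrives after the current plan has ended. We stop when all of $O_r$ is settled.

*The moves.* The *block* consists of the next $b$ unsettled elements, or all of them if fewer remain. The *deadline* is the arrival time of its last element. Let $i$ be the largest index such that step $(i,\infty)$, appended to the current plan, would accept $b$ elements before the deadline. Let $i=0$ if there is none. There are two possible moves *of class $i$*.

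- **Fill**, available if $i\ge1$. Append $(i,\infty)$, and settle the unsettled elements that arrive before this step ends. This accepts $b$ elements and settles fewer than $b$.
- **Skip**, available if $i<h$. Let $Q$ be the set that the trial step $(i+1,\infty)$ would accept before the deadline, so $|Q|<b$. Round $f(Q\mid S)\le V$ down to a multiple $g$ of $\Delta$, and append $(i+1,g)$ if $g>0$. The plan then accepts a prefix of $Q$. Put the rest of $Q$ in $E$, and settle the whole block.

An element accepted in a move of class $i$ has marginal at least $i\lambda$. An element settled in such a move is not a candidate, so it fails the threshold of the fill step or of the trial step. Its marginal with respect to some subset of $S\cup E$ is therefore below $(i+1)\lambda$. We check below that the plans used here are short enough to be legal.

*Choosing the move.* Let $D_i$ be the number of elements accepted minus the number settled in moves of class $i$ so far. For $i=0$ we skip, and for $i=h$ we fill. For $0<i<h$ and $b\ge2$, we fill if $D_i\le0$ and skip otherwise. For $0<i<h$ and $b=1$, a skip leaves the plan unchanged. In this case we skip and then append $(i,\infty)$ as a fill of class $i$, which keeps $D_i=0$.

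A fill raises $D_i$ by between $1$ and $b$. A skip of a full block lowers it by between $1$ and $b$. A skip of a shorter block changes it by at most $b$ and is the last move. Hence, throughout,
$$D_0\le2\varepsilon^4k,\qquad|D_i|\le2\varepsilon^4k\quad(0<i<h),\qquad D_h\ge0.\tag{3}$$

*Size.* Each element accepted in class $h$ adds at least $h\lambda=V/(\varepsilon k)$ to $f(S)$. Splitting $S$ into feasible sets shows that $f(S)\le(|S|/k+1)V$. Thus $D_h\le\varepsilon(|S|+k)$, and by (3),
$$|S|\le|O_r|+2\varepsilon^2k+\varepsilon(|S|+k).$$
Since $\varepsilon\le1/10$, this gives first $|S|\le1.25k$ and then $|S|\le|O_r|+3\varepsilon k$. These bounds hold throughout the construction. So there are at most $1.25k/b$ fills and $\lceil k/b\rceil$ skips. The construction therefore terminates, and the current plan followed by one more step is always legal.

*Value.* Let $m_i$ be the number of elements settled in class $i$. Then $f(S)\ge\sum_ii\lambda(m_i+D_i)$. By submodularity and (3),
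$$f(O_r\mid S\cup E\cup U)\le\sum_i(i+1)\lambda m_i\le f(S)+h^2\varepsilon^4k\lambda+k\lambda=f(S)+2\varepsilon V.$$

The elements put in $E$ by one skip had positive marginals in the trial step, with sum less than $\Delta$. Add the elements of $E$ to $S\cup U$ in the order in which they were put in $E$. Each contributes at most its marginal in the trial step. Hence
$$f(E\mid S\cup U)\le\lceil k/b\rceil\Delta\le2\varepsilon V.$$
Adding the last two inequalities proves the lemma. ∎

Consider the completion for this plan, and let $T$ be the set it adds. Its budget is $k'-|S|\ge k-|O_r|\ge|O_c|$. We follow the argument of [12]. Fix the status of all elements outside $O'$, and let the greedy procedure consider all of $O_c$. When it picks an element of $O_c$, reveal whether that element is passive. If it is not, move it to a set $X$ instead of adding it. Let $w_u>0$ be the marginal of $u\in T\cup X$ when it is picked.

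We claim that the final marginals of the elements of $O_c\setminus(T\cup X)$ sum to at most $w(T\setminus O_c)$. If the budget is not used up, none of them is positive. Otherwise there are at most $|T\setminus O_c|$ of them, and each is at most every $w_u$ with $u\in T$. Therefore
$$f(S\cup T\cup O_c)\le f(S)+w(T)+w(T\setminus O_c)+w(X).$$
By Observation 5 and $1\le1/s-1$, the right side has expectation at most $f(S)+\mathbb E[w(T)]/s$.

Let $B=S\cup E\cup T$, and apply Lemma 10 with $U=T\cup O_c$. We get
$$s\,\mathbb E[f(B\cup O')]\le2s\,f(S)+\mathbb E[w(T)]+4\varepsilon V\le\mathbb E[f(S\cup T)]+4\varepsilon V.$$
By submodularity, passing to a random $k$-subset keeps at least a $k/k'\ge1-3\varepsilon$ fraction of the value in expectation. Averaging over $Z$ completes the proof of Proposition 7. ∎

## 4 Sample-Streaming Is Already Lossless

In this section we prove Theorem 3. We first recall the algorithm of [13] with $c=1$.

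The algorithm maintains a feasible set $S$. The *value* of $v\in S$ is its marginal with respect to the elements of $S$ that arrived before it. When $u$ arrives, consider each matroid $\ell$ in which $S+u$ contains a circuit, and let $x_\ell$ be an element of least value in that circuit other than $u$. Let $U$ be the set of these elements and $\omega_u$ its total value. Put
$$w_u=f(u\mid S),\qquad\delta_u=w_u-2\omega_u.$$
If $u$ is not dismissed and $\delta_u\ge0$, then $S$ becomes $(S\setminus U)+u$. In the analysis we define these quantities for dismissed elements too.

Let $A$ be the set of all accepted elements. An accepted element $u$ starts with value at least $w_u$, and values never decrease. By induction all values are non-negative. Let $\nu_u$ be the last value of $u\in A$. For the final $S$, put $G=\nu(S)=f(S)-f(\varnothing)$ and $D=\nu(A\setminus S)=\omega(A)$. Accepting $u$ increases $f(S)$ by at least $w_u-\omega_u=\omega_u+\delta_u$. Hence
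$$D\le G-\delta(A),\qquad f(A)\le f(\varnothing)+w(A)\le f(\varnothing)+G+D.\tag{4}$$

The analysis of [13] drops the term $\delta(A)$, and it writes off the whole marginal $w_o$ of a missed optimal element. We keep that term and write off only $\delta_o$. For this we need the charging argument of [3, 8, 13] in a form that also covers dismissed elements.

**Lemma 11.** $\omega(O\setminus A)+p\,w(O\cap A)\le pG+(p-1)D$.

*Proof.* By adding free matroids, assume that each element lies in exactly $p$ matroids. Let $A_\ell$ consist of the elements of $A\cap\mathcal N_\ell$ that were not removed in the role of $x_\ell$. For $t\ge0$, let $W_\ell(t)$ be the span in matroid $\ell$ of $\{u\in A_\ell:\nu_u>t\}$.

Every $u\in A\cap\mathcal N_\ell$ with $\nu_u>t$ lies in $W_\ell(t)$. To see this, suppose $u$ was removed as $x_\ell$ when $v$ arrived. Then $u$ is spanned by the rest of its circuit. All these elements have last value at least $\nu_u$, by the choice of $x_\ell$ and because $\nu_v\ge2\omega_v\ge\nu_u$. Each of them is in $A_\ell$ or is removed as $x_\ell$ later. The claim follows by backward induction on the removal time.

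Consequently, an element $o\in O\cap A\cap\mathcal N_\ell$ lies in $W_\ell(t)$ for all $t<w_o$. An element $o\in O\setminus A$ that formed a circuit in matroid $\ell$ lies in $W_\ell(t)$ for all $t$ below the value that its $x_\ell$ had at that time. Since $O$ is feasible, $\int_0^\infty|O\cap W_\ell(t)|\,dt\le\nu(A_\ell)$. Now sum over $\ell$. Each element of $S$ lies in $p$ of the sets $A_\ell$, and each element of $A\setminus S$ lies in at most $p-1$. ∎

*Proof of Theorem 3.* Let $X$ be the set of dismissed elements $o\in O$ with $\delta_o\ge0$. Every other element of $O\setminus A$ has $w_o<2\omega_o$. By submodularity, Lemma 11 and (4),
$$\begin{aligned}
f(A\cup O)&\le f(A)+2\,\omega(O\setminus A)+\delta(X)\\
&\le f(\varnothing)+(2p+1)G+(2p-1)D-2p\,w(O\cap A)+\delta(X)\\
&\le f(\varnothing)+4pG-(4p-1)\,\delta(O\cap A)+\delta(X)\\
&\le f(S)/q-(1/q-1)\,\delta(O\cap A)+\delta(X).
\end{aligned}$$
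The third line uses $w_u\ge\delta_u\ge0$ on $A$. The last uses $4p\le1/q$ and $G\ge\delta(O\cap A)$.

Observation 5 now gives $\mathbb E[f(S)]\ge q\,\mathbb E[f(A\cup O)]$. The last expectation is at least $\mathrm{OPT}$ for monotone $f$, and at least $(1-q)\mathrm{OPT}$ in general by the sampling fact. ∎

## 5 Limits of Subsampling

*Proof of Theorem 4.* For (a), take $f(S)=|S\cap O|$ for a set $O$ of size $k$. In expectation only $qk$ elements of $O$ are read.

For (b) we use a hidden cut in the style of Feige, Mirrokni and Vondrák [11]. The idea of attaching such a cut to a hard monotone instance, and the resulting map $q\mapsto4q(1-q)/(2-q)^2$, are from [16]. Here the monotone instance is the one from (a).

Let $k=n=3m$. The ground set consists of a set $W$ of size $m$ and $2m$ further elements, which are split uniformly at random into halves $N_1$ and $N_2$. For a set $S$, let $a$, $b$ and $z$ be the fractions of $N_1$, $N_2$ and $W$ that it contains. Fix a small $\eta>0$, let $\beta=q^2/(2-3q)$, and define
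$$\psi(a,b)=\frac{(a+b)^2-\max\{0,|a-b|-\eta\}^2}4,\qquad f(S)=\beta(a+b-2\psi)+z(1-\psi).$$

The function $f$ is non-negative because $\psi\le((a+b)/2)^2$. Both partial derivatives of $\psi$ are non-negative and non-decreasing in both variables. Hence each partial derivative of the formula for $f$ is non-increasing in $a$, $b$ and $z$, and $f$ is submodular. Since $\psi(1,0)\le\eta/2$, we have $\mathrm{OPT}\ge f(N_1\cup W)\ge(1-\eta)(1+\beta)$.

Write $y=(a+b)/2$. On sets with $|a-b|\le\eta$, the function $f$ agrees with $\bar f=2\beta y(1-y)+z(1-y^2)$, which does not depend on the split. Run the algorithm on $\bar f$. By Hoeffding's inequality, each query and the output has $|a-b|>\eta$ with probability at most $2e^{-\eta^2m/4}$. So with probability $1-o(1)$, the run on $f$ is identical and its output has the same value. Also with probability $1-o(1)$, at most $(q+\eta)m$ elements of $W$ are read. The expected value of the output is therefore at most
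$$\max_y\big[2\beta y(1-y)+q(1-y^2)\big]+\eta+o(1)=\frac{(\beta+q)^2}{2\beta+q}+\eta+o(1).$$
Letting $m\to\infty$ and then $\eta\to0$ bounds the guarantee by
$$\frac{(\beta+q)^2}{(2\beta+q)(1+\beta)}=\frac{4q(1-q)}{(2-q)^2}.\qquad∎$$

## 6 Conclusion

For monotone objectives under matroid and cardinality constraints, the losses from subsampling and from streaming do not compound. The best guarantee under both restrictions is the smaller of the two separate limits. The same is true for non-monotone objectives when queries are unrestricted.

Two cases remain open. For non-monotone objectives in polynomial time, our results place the best guarantee between $\bar q(1-\bar q)$ and, together with [16], $4\bar q(1-\bar q)/(2-\bar q)^2$. For $p$-matchoids with $p\ge2$, we have determined the monotone trade-off only for $q\le1/(4p)$.
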